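# Lower Bounds for Oblivious Transformations of a Multiple Depot, Multiple Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*— A Multiple Depot, Multiple Traveling Salesman Problem with $n$ targets and $m$ depots is known to transform into a single, Asymmetric Traveling Salesman Problem with $n+2m$ nodes. That transformation assumes that the costs satisfy the triangle inequality, that salesmen may stay idle, and that all the salesmen have the same costs. This paper shows that each assumption is necessary for a transformation of nearly linear size, within the class of oblivious transformations. In this class, the maps between the solutions of the two problems do not depend on the costs, while the new costs may be computed in any way. For $m\le n/2$, dropping either of the first two assumptions forces $\Omega(n\sqrt m/\log n)$ nodes, and dropping the third forces $\Omega(nm/\log^{3/2}n)$ nodes. Up to the logarithmic factors, the first bound is tight when $m$ is proportional to $n$, and the second is tight throughout. No complexity assumption is used.**

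***Index Terms*— Traveling salesman, Multiple Depot Routing, Heterogeneous vehicles, Lower bounds.**

## I. Introduction

The Multiple Depot, Multiple Traveling Salesman Problem (**MDMTSP**) is a basic model for routing a team of vehicles. There are $n$ targets and $m$ salesmen, each with a depot of his own. Traveling from vertex $a$ to vertex $b$ costs $C(a,b)\ge 0$, which need not equal $C(b,a)$. A salesman either stays idle at no cost, or leaves his depot, visits a sequence of targets and returns to the same depot. The problem is to choose these tours so that

- every target is visited exactly once, and
- the total cost of the tours is as small as possible.

A common way to solve such a problem is to transform it into a single, Asymmetric Traveling Salesman Problem (ATSP) and call an existing solver. The usefulness of this approach depends on the number of nodes in the transformed graph. Oberlin, Rathinam and Darbha [1] showed that $n+2m$ nodes suffice when the costs satisfy the triangle inequality. Their transformed graph admits cycles that pass through several depots. Such a cycle is repaired by giving it to one salesman, shortcutting the other depots and leaving their salesmen idle. This repair fails in each of the following variants.

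- **P1:** The costs need not satisfy the triangle inequality.
- **P2:** The costs satisfy the triangle inequality, but every salesman must visit at least one target.
- **P3:** Each salesman has his own cost function, which satisfies the triangle inequality.

All three variants can be transformed by making a copy of every target for every salesman, at the price of $\Theta(nm)$ nodes. *This paper asks whether a better construction could bring their size down to that of [1].*

Some restriction on the construction is needed, because otherwise it could solve the instance itself. We consider *oblivious* transformations, in which the map from solutions to ATSP tours and the map back are fixed before the costs are known. The transformation in [1] is of this kind. No limit is placed on how the new costs are computed or on their magnitude. For $m\le n/2$, we prove the following bounds on the number of nodes in a smallest oblivious transformation.

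| Problem | Lower bound | Upper bound |
|---|---|---|
| P1, P2 | $\Omega(n\sqrt m/\log n)$ | $O(n\min\{m,\sqrt n\})$ |
| P3 | $\Omega(nm/\log^{3/2}n)$ | $O(nm)$ |

The lower bounds are the main contribution. They show that $n^{3/2}$ is the correct worst case size for P1 and P2, and that copying the targets is optimal for P3, in both cases up to logarithmic factors. They also hold for transformations that are affine in the costs and only preserve the optimal value. The first bound extends to single depot problems with a prescribed visiting order or with capacities.

### A. Literature Review

Bellmore and Hong [2] transformed the problem with one depot and several salesmen into a single TSP. Rao [3] handled two depots. GuoXing [4] handled any number of depots when a salesman need not return to his own depot. For heterogeneous vehicles, Oberlin, Rathinam and Darbha [5] replicate the targets and use the transformation of Noon and Bean [6].

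Less is known about what transformations cannot do. Every 0/1 polytope is affinely equivalent to a face of a sufficiently large ATSP polytope [7], so the question is one of size. Comparing the number of cost coefficients in the two problems gives $\Omega(n)$ nodes for P1 and P2, and $\Omega(n\sqrt m)$ nodes for P3. We are not aware of an earlier bound for these problems that exceeds this dimension count. Our notion of a transformation is close to the reductions of Braun, Pokutta and Zink [8], which also map instances and solutions separately.

The proof uses several known ideas. The matrix recording which pairs of matchings form a Hamiltonian cycle has low rank [9], [10]. Low rank limits the size of a fooling set [11]. Containers can be built greedily, in the manner of Kleitman and Winston [12]. Low rank and containers are combined in the recent sparsification lemmas for the TSP [13], [14], [15], which are the closest work in technique. Lemma 2.2 and the container step of Proposition 2.1 are versions of that argument.

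Those sparsification lemmas concern an optimal tour of one instance. The new steps here are an exchange argument (Lemma 2.1), which makes the counting apply to the images of many solutions at once, and a suitable family of multiple depot solutions (Proposition 2.2).

## II. Lower Bounds for Transformations to a Single ATSP

Logarithms are to base 2. A solution is regarded as a subset of a ground set $U$, and also as its incidence vector. For P1 and P2, $U$ is the set of directed edges. For P3, it is the set of pairs consisting of a salesman and an edge. The costs then form a vector $C\in\mathbb R^U$, and a solution $s$ costs $C\cdot s$. We call $C$ *admissible* if the problem under consideration allows it.

*Definition 2.1:* An *oblivious transformation with $N$ nodes* consists of the following objects, which depend only on $n$ and $m$:

- a directed graph $G_T$ on $N$ nodes, without loops or parallel edges;
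- a Hamiltonian cycle $H(s)$ of $G_T$ for every solution $s$;
- a solution $\sigma(H)$, possibly random, for every Hamiltonian cycle $H$ of $G_T$.

For every admissible $C$, there must exist real edge costs $C_T$ on $G_T$ and a real offset $\beta(C)$ such that

$$C_T(H(s))=C\cdot s+\beta(C)\quad\text{for all } s, \tag{1}$$

$$C_T(H)\ge C\cdot \mathbb E[\sigma(H)]+\beta(C)\quad\text{for all } H. \tag{2}$$

Conditions (1) and (2) correspond to the constructions in Lemmas 2.1 and 2.2 of [1]. There, a cycle that uses an edge of prohibitive cost may be mapped to any solution. Our main theorem is the following.

*Theorem 2.1:* There is a constant $c>0$ such that, for all sufficiently large $n$ and all $1\le m\le n/2$,

1) every oblivious transformation of P1 or P2 has at least $c\,n\sqrt m/\log n$ nodes;
2) every oblivious transformation of P3 has at least $c\,nm/\log^{3/2}n$ nodes.

Call a family $\mathcal R$ of solutions *rigid* if, for all $s,s'\in\mathcal R$ (equal or not), no solution other than $s$ and $s'$ is contained in $s\cup s'$. We first show that a small transformation splits a rigid family into few parts of low dimension. We then construct a rigid family that cannot be split in this way.

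### A. Splitting a Rigid Family

For a cost vector $C^0$ and $e\in U$, let $C^e$ be obtained from $C^0$ by adding 1 in coordinate $e$. Call $C^0$ a *base cost* for $\mathcal R$ if $C^0$ and all the $C^e$ are admissible, and every member of $\mathcal R$ is optimal for $C^0$. The vectors $C^0$ and $C^e$ are the *test costs*.

Fix a rigid family $\mathcal R$ with a base cost, an oblivious transformation with $N\ge2$ nodes, and an integer $1\le k\le N$. Conditions (1) and (2) will be used only for the test costs, and (1) only for $s\in\mathcal R$.

A Hamiltonian cycle $H$ is a *lift* of $s\in\mathcal R$ if $C_T(H)=C\cdot s+\beta(C)$ for every test cost $C$. Give the $j^{th}$ edge of $G_T$ the auxiliary weight $2^j$, and let $H_s$ be the lightest lift of $s$. It exists by (1), and every other lift of $s$ is strictly heavier. For each $e\in U$,

$$s_e=C^e_T(H_s)-C^0_T(H_s)-\beta(C^e)+\beta(C^0). \tag{3}$$

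Thus $s$ is a fixed affine function of the incidence vector of $H_s$. In particular, for any edge set $T$, the solutions $s$ with $H_s\subseteq T$ span a linear space of dimension at most $|T|+1$.

Let $P$ be a set of $k$ edges of a Hamiltonian cycle $H$. Let $X$ be the set of their tails and $Y$ the set of their heads, so that $P$ is a bijection from $X$ to $Y$. Deleting $P$ leaves $k$ paths, possibly single nodes, each running from $Y$ to $X$. These paths define a bijection $\rho:Y\to X$. We say that the *pattern* $(P,\rho)$ *occurs* in $H$.

If an edge set $P'$ is another bijection from $X$ to $Y$, then $(H\setminus P)\cup P'$ is a Hamiltonian cycle exactly when the permutation $\rho\circ P'$ is cyclic, i.e., has a single cycle. Two patterns $(P,\rho)$ and $(P',\rho')$ with the same $X$ and $Y$ are *exchangeable* if $P\ne P'$ and both $\rho\circ P'$ and $\rho'\circ P$ are cyclic. A pattern is *shared* if it occurs in $H_s$ for at least two different $s\in\mathcal R$.

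*Lemma 2.1:* No two shared patterns are exchangeable.

*Proof:* Suppose that $(P,\rho)$ occurs in $H_{s_1}$ and $H_{s_2}$, where $s_1\ne s_2$, and is exchangeable with a pattern $(P',\rho')$ occurring in $H_{s'}$. The sets $P$ and $P'$ are different and have the same tails, so $s'\notin\{s_1,s_2\}$.

Fix $s\in\{s_1,s_2\}$ and form the Hamiltonian cycles

$$H=(H_s\setminus P)\cup P',\qquad H'=(H_{s'}\setminus P')\cup P.$$

Let $p=\mathbb E[\sigma(H)]$, $p'=\mathbb E[\sigma(H')]$ and $\Delta(C)=C_T(P')-C_T(P)$. By (2), every test cost satisfies

$$C\cdot p\le C\cdot s+\Delta(C),\qquad C\cdot p'\le C\cdot s'-\Delta(C). \tag{4}$$

Adding gives $C\cdot(p+p')\le C\cdot(s+s')$. Equality holds for $C^0$, because $s$ and $s'$ are optimal for $C^0$. Subtracting this equality from the inequality for each $C^e$ shows that $p+p'\le s+s'$ in every coordinate.

Hence $\sigma(H)$ and $\sigma(H')$ are contained in $s\cup s'$ with probability one. By rigidity,

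$$p=s+\lambda(s'-s),\qquad p'=s'-\mu(s'-s)$$

for some $\lambda,\mu\in[0,1]$. Rigidity also implies that neither of $s,s'$ contains the other, so $s'-s$ has entries of both signs. Since $(\lambda-\mu)(s'-s)\le0$, we get $\lambda=\mu$. Therefore $p+p'=s+s'$, and both inequalities in (4) are equalities. It follows that $\Delta(C)=\lambda\, C\cdot(s'-s)$ for every test cost, and so

$$\big(\Delta(C^e)-\Delta(C^0)\big)_{e\in U}=\lambda(s'-s).$$

The left side is the same for $s=s_1$ and $s=s_2$. If it were nonzero, its vector of signs would equal both $s'-s_1$ and $s'-s_2$, which is impossible. Hence $\lambda=0$, and $\Delta$ vanishes on all the test costs.

Thus $H$ is a lift of $s$ and $H'$ is a lift of $s'$. By the choice of $H_s$, the set $P'$ is strictly heavier than $P$. By the choice of $H_{s'}$, the set $P$ is strictly heavier than $P'$. This is a contradiction. ■

*Lemma 2.2:* Let $\mathcal K$ be the family of edge sets $P$ that belong to a shared pattern. Then $|\mathcal K|\le(12N/k)^{2k}$.

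*Proof:* Fix $X$ and $Y$. Let $P_1,\dots,P_t$ be the members of $\mathcal K$ with these tails and heads, and choose a shared pattern $(P_i,\rho_i)$ for each. Define a $t\times t$ matrix $Q$ over $GF(2)$ by setting $Q_{ij}=1$ exactly when $\rho_j\circ P_i$ is cyclic.

Fix $x_0\in X$. A permutation of $X$ with $z$ cycles has $2^{z-1}$ invariant subsets that avoid $x_0$, and this number is odd exactly when $z=1$. Writing $[\cdot]$ for an indicator, we obtain

$$Q_{ij}=\sum_{A\subseteq X\setminus\{x_0\}}\ \sum_{A'\subseteq Y}[P_i(A)=A']\,[\rho_j(A')=A]\pmod 2 .$$

So $Q$ has rank at most $4^k$. By Lemma 2.1, the entrywise product of $Q$ and its transpose is the identity matrix. The rank of an entrywise product is at most the product of the ranks, so $t\le16^k$. Finally, there are $\binom Nk^2\le(3N/k)^{2k}$ choices of $(X,Y)$. ■

*Proposition 2.1:* The family $\mathcal R$ is a union of at most $2N^{2k}$ parts, each spanning a linear space of dimension at most $145N^2/k$.

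*Proof:* A pattern is determined by listing its edges in cyclic order, so there are at most $N^{2k}$ patterns. Hence there are at most $N^{2k}$ solutions $s$ for which $H_s$ contains a pattern that is not shared. Let each of them form a part by itself. For every other $s$, all the $k$-subsets of $H_s$ belong to $\mathcal K$.

Put $B=(12N/k)^2$. For an edge set $F$, let $d(F)$ be the number of members of $\mathcal K$ that contain $F$. When $d(F)>0$, define

$$T(F)=\{f:\ d(F\cup\{f\})\ge d(F)/B\}.$$

This set contains $F$. Since $\sum_f d(F\cup\{f\})=k\,d(F)$, it has at most $kB=144N^2/k$ edges.

Consider one of the remaining solutions $s$, and start with $F=\emptyset$. While $|F|<k$ and $H_s\not\subseteq T(F)$, add an edge of $H_s\setminus T(F)$ to $F$. We always have $d(F)\ge1$, because $F$ extends to a $k$-subset of $H_s$. Each step divides $d(F)$ by more than $B$, and $d(\emptyset)\le B^k$ by Lemma 2.2. Therefore the process stops with $|F|<k$ and $H_s\subseteq T(F)$.

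Group these solutions by their final set $F$. There are at most $\sum_{j<k}N^{2j}\le N^{2k}$ groups. By (3), each spans a space of dimension at most $144N^2/k+1\le145N^2/k$. ■

### B. Constructing a Rigid Family

A *network* is a directed graph, without loops or parallel edges, whose nodes are depots, mandatory targets and optional targets. A *routing* is the edge set of a collection of node-disjoint cycles that covers all the mandatory targets and has exactly one depot on each cycle. If there are no optional targets, the routings are the MDMTSP solutions that use only edges of the network.

The next lemma imposes logical conditions on a routing, using the classical exclusive-or device (see [16]). A *formula* is a conjunction of clauses with one to three literals each. Its size $|\varphi|$ is the total number of variables and clauses. A Boolean circuit is described by a formula of proportional size, with one variable for each input and each gate.

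*Lemma 2.3:* Let $G$ be a network with $\nu$ nodes and at least one mandatory target. Let $Z$ be a set of its edges, and let $\varphi$ be a formula whose variables include $x_e$ for every $e\in Z$. One can construct in polynomial time a network $G'$ with the same depots, no optional targets and $O(\nu+|\varphi|)$ nodes, whose routings $s'$ correspond bijectively to the pairs $(s,x)$ such that $s$ is a routing of $G$, $x$ satisfies $\varphi$, and $x_e=[e\in s]$ for all $e\in Z$. Moreover:

1) Each edge $e$ of $G$ is represented by its own edge of $G'$, which belongs to $s'$ exactly when $e\in s$.
2) For each variable and each truth value, some edge of $G'$ belongs to $s'$ exactly when the variable has that value in $x$.
3) Each mandatory target of $G$ is served from the same depot in $s$ and in $s'$.

*Proof:* Choose a mandatory target $t$, and move its outgoing edges to a new mandatory target $t'$. Join $t$ to $t'$ by a series of *sections*, where the last node of one section is the first node of the next. These end nodes are mandatory. We proceed in three steps.

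*Step 1: the formula.* The inner nodes added in this step are optional. For a variable with $h$ occurrences, add a section consisting of two internally disjoint paths of $h+2$ edges each, one for each truth value.

For a clause with $h$ literals, add a section with disjoint edges $f_j=(a_j,b_j)$, $j=1,\dots,h$. Join the first node of the section to every $a_j$, join every $b_j$ to the last node, and join $b_j$ to $a_{j'}$ whenever $j<j'$. The paths through this section correspond bijectively to the nonempty subsets of $\{f_1,\dots,f_h\}$.

Pair each $f_j$ with an edge on the path that makes its literal false. Pair each $e\in Z$ with an edge on the path that makes $x_e$ false. The paths are long enough for no edge to be paired twice. The routings that use exactly one edge of every pair now correspond bijectively to the pairs $(s,x)$ in the statement.

*Step 2: the optional targets.* For every optional target $v$, add a section with first node $g$, last node $g'$ and edges $(g,g')$, $(g,v)$, $(v,g')$. Then declare $v$ mandatory. No other edge leaves $g$ or enters $g'$. Hence a routing uses either the first of these three edges alone, or exactly the other two. The second case corresponds to leaving $v$ unvisited, so the bijection is preserved.

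*Step 3: the pairs.* Replace each pair of edges $(u,v)$, $(u',v')$ by three new mandatory targets $z_1,z_2,z_3$ and the two paths

$$u\to z_1\to z_2\to z_3\to v,\qquad u'\to z_3\to z_2\to z_1\to v'.$$

The only neighbors of $z_2$ are $z_1$ and $z_3$, and a routing has no cycle without a depot. So a routing passes through $z_1,z_2,z_3$ in one of the two directions. Each direction leaves only one way to enter and one way to leave. Thus exactly one of the two paths is used, and it acts as the edge it replaced.

Represent each replaced edge by the first edge of its path. The three properties and the bound on the number of nodes then follow from the construction. ■

We also need a frameproof code [17] with a small encoding circuit.

*Lemma 2.4:* For every $\ell\ge1$, there is a map $\Gamma:\{0,1\}^\ell\to\{0,1\}^{O(\ell)}$, computed by a circuit of size $O(\ell)$, with the following property. If every bit of $\Gamma(y'')$ equals the corresponding bit of $\Gamma(y)$ or of $\Gamma(y')$, then $y''\in\{y,y'\}$.

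*Proof:* Spielman [18] gives codes $\{0,1\}^\ell\to\{0,1\}^{O(\ell)}$, encoded by circuits of size $O(\ell)$, in which distinct codewords differ in at least a constant fraction $\delta>0$ of the coordinates.

Fix a constant $h$ with $(1-\delta)^h\le1/64$. Choose $\ell$ tuples of $h$ coordinates, with all coordinates independent and uniform. Two given distinct codewords agree on at least $\ell/2$ tuples with probability at most $2^\ell\,64^{-\ell/2}=4^{-\ell}$. There are fewer than $4^\ell$ pairs of codewords. So, for some choice of the tuples, any two distinct codewords agree on fewer than $\ell/2$ tuples.

Let $\Gamma$ write the value of each tuple as a unit vector of length $2^h$. Under the hypothesis, each tuple has the same value for $y''$ as for $y$ or for $y'$. Hence $y''$ agrees with one of them on at least $\ell/2$ tuples, and must equal it. ■

The following construction is the only place where we use the requirement that a salesman returns to his own depot. This requirement lets $O(n)$ edges determine which edges are used in a table of $\Omega(n^2)$ others.

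*Proposition 2.2:* There is a constant $\varepsilon>0$ with the following property. For sufficiently large $n$ and $1\le m\le n/2$, there are positive integers $q$ and $R$ with

$$\varepsilon m/\log n\le q\le R/2,\qquad R\ge\varepsilon n/2,$$

such that each of P1, P2 and P3 has a rigid family $\mathcal R$ with a base cost, and disjoint sets $U_1,\dots,U_q\subseteq U$, satisfying:

1) Every member of $\mathcal R$ contains exactly one element of each $U_i$, and these $q$ elements determine the member.
2) $|\mathcal R|\ge(r/4)^q$, where $r=R^2/q$ for P1 and P2, and $r=R^2$ for P3.

*Proof:* For $q\le R$, there is an acyclic graph $W$ with $R$ inputs, $q$ outputs and $O(R+q\log 2q)$ nodes and edges, in which any list of $q$ distinct inputs can be joined to the outputs $1,\dots,q$, in that order, by node-disjoint paths. It is the concatenation of two known graphs. A concentrator of size $O(R)$ joins any $q$ inputs to $q$ fixed outputs in some order [19]. A Beneš network of size $O(q\log 2q)$ then realizes any permutation of them [20].

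*The network.* Form a network $G$ as follows.

- There are $q$ depots. Depot $i$ has one outgoing edge, which leads to a mandatory target $t_i$. All the other targets are optional.
- Take a copy of $W$ with its edges reversed, and join $t_i$ to its $i^{th}$ output. Call the inputs of this copy *rows*.
- Take another copy of $W$, and join its $i^{th}$ output to depot $i$. Call the inputs of this copy *columns*.
- Add a *table edge* from every row to every column.

In any routing, salesman $i$ goes from his depot through $t_i$ to a row, uses one table edge, and returns from a column to his depot. Any assignment of $q$ table edges with distinct rows and distinct columns to the salesmen is realized by some routing.

Let $Z$ consist of all the edges other than the table edges. *A routing $s$ is determined by $s\cap Z$.* Indeed, following $s\cap Z$ forward from depot $i$ leads to the row of salesman $i$, and following it backward leads to his column.

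*Rigidity.* Apply Lemma 2.3 with the formula that describes the circuit for $\Gamma$ on the inputs $(x_e)_{e\in Z}$. Every input extends to exactly one satisfying assignment, so the routings of $G'$ correspond bijectively to those of $G$.

Suppose that a routing $s''$ of $G'$ is contained in the union of two routings $s$ and $s'$. Let $y''$, $y$ and $y'$ be their input vectors. By property 2 of Lemma 2.3, every bit of $\Gamma(y'')$ agrees with $\Gamma(y)$ or $\Gamma(y')$. Lemma 2.4 gives $y''\in\{y,y'\}$, and hence $s''\in\{s,s'\}$.

*Parameters.* The network $G'$ has at most $\kappa(R+q\log2q)$ targets, for an absolute constant $\kappa\ge1$. Set

$$\varepsilon=\frac1{4\kappa},\qquad q=\min\Big\{m,\Big\lfloor\frac{\varepsilon n}{\log n}\Big\rfloor\Big\},\qquad R=q\Big\lfloor\frac{\varepsilon n}q\Big\rfloor .$$

For large $n$, the stated inequalities hold and $G'$ has at most $n/2$ targets. For each $i=q+1,\dots,m$, add a depot and a private target $t_i$, joined in both directions. Then reach exactly $n$ targets by subdividing the edge that represents the edge from depot 1 to $t_1$. Every routing uses that edge.

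The routings are now solutions with $n$ targets and $m$ depots, in which salesman $i$ visits $t_i$. Any solution contained in a union of routings is itself a routing, so they form a rigid family. This is also true for P3, since the edges of a solution determine which salesman uses each of them.

*Base costs.* For P1, take $C^0=0$. For P2, give every edge cost 1. All solutions of P2 have $n+m$ edges, and costs in $\{1,2\}$ satisfy the triangle inequality.

For P3, let an edge cost salesman $i$ two units if it enters some $t_j$ with $j\ne i$, and one unit otherwise. This cost is at least 1 and depends only on the head of the edge. Adding 1 to a single edge therefore preserves the triangle inequality. Every solution pays at least $n$ for entering the targets. It pays at least one more unit for each $j$: either salesman $j$ returns to his depot, or he is idle and another salesman enters $t_j$. Our routings cost exactly $n+m$, so they are optimal.

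*The family.* For P1 and P2, divide the rows into $q$ blocks of size $R/q$. Let $U_i$ consist of the edges representing the table edges that leave block $i$. Put one routing in $\mathcal R$ for each assignment in which salesman $i$ uses block $i$ and the columns are distinct. There are at least $(R/q)^q(R/2)^q$ such assignments.

For P3, let $U_i$ consist of all the representatives of table edges, paired with salesman $i$. Put one routing in $\mathcal R$ for each assignment with distinct rows and distinct columns. There are at least $(R/2)^{2q}$ such assignments. ■

### C. Proof of Theorem 2.1 and Extensions

*Proof of Theorem 2.1:* Take the family in Proposition 2.2. We first show that a subfamily spanning a space of dimension at most $D$ has at most

$$(1+D/q)^q \tag{5}$$

members. Restrict its vectors to $U_1\cup\dots\cup U_q$. They remain distinct, and there is a set $I$ of at most $D$ coordinates that determines every vector in their span. Each vector has at most one nonzero entry in $I\cap U_i$. So there are at most $\prod_i(1+|I\cap U_i|)$ of them, and (5) follows from the inequality of arithmetic and geometric means.

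Consider an oblivious transformation with $N$ nodes. We may assume $N\le n^2$. We may also assume $r\ge256$, since $r\ge 2R$ and $n$ is large. By (3), the whole family spans a space of dimension at most $N^2$. Hence (5) gives $r/4\le1+N^2/q$, and

$$N^2\ge qr/8\ge R^2/8. \tag{6}$$

Suppose that $q\ge\log n$, and let $k=\lfloor q/\log n\rfloor$. Then $k\ge q/(2\log n)$, and $k\le N$ by (6). Also, $2N^{2k}\le 2n^{4k}\le32^q$. Proposition 2.1 and (5) give

$$\Big(\frac r4\Big)^q\le|\mathcal R|\le32^q\Big(1+\frac{290N^2\log n}{q^2}\Big)^q .$$

Taking $q^{th}$ roots and using $r\ge256$, we obtain

$$N^2\ge\frac{q^2r}{2^{17}\log n}. \tag{7}$$

If $q<\log n$, then (7) follows directly from (6).

For P1 and P2, we have $q^2r=qR^2=\Omega(n^2m/\log n)$. For P3, we have $q^2r=q^2R^2=\Omega(n^2m^2/\log^2n)$. Substituting in (7) proves the theorem. ■

*Corollary 2.1:* With a suitable constant $c$, the following statements hold in the range of Theorem 2.1.

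1) Both bounds hold without the maps $H(\cdot)$ and $\sigma(\cdot)$, provided that, on the box $C^0+[0,1]^U$, the map $C\mapsto(C_T,\beta(C))$ is affine and the ATSP optimum equals the original optimum plus $\beta(C)$. Here $C^0$ is the base cost above. In particular, they hold if the convex hull of the solutions is an affine image of a face of the ATSP polytope on $N$ nodes.
2) Both bounds hold for the largest of up to $2^{m/\log n}$ graphs, if each graph satisfies (2) and each solution satisfies (1) in some graph chosen independently of $C$.
3) The first bound holds for oblivious transformations of two single depot problems, each with $n+2m$ cities and costs satisfying the triangle inequality: the ATSP in which $2m$ given cities must be visited in a given order, and the capacitated routing problem with exactly $m$ nonempty routes and suitable fixed nonnegative demands.

*Proof:* 1) Write $L_H(C)=C_T(H)-\beta(C)$. Each $s\in\mathcal R$ is the unique optimum at the corner of the box that adds 1 outside $s$, and hence on a subset of the box with nonempty interior. At every point of this subset, one of the finitely many affine functions $L_H$ equals $C\cdot s$. So one of them equals $C\cdot s$ identically, which gives (1).

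For each $H$, we have $L_H(C)\ge\min_s C\cdot s$ throughout the box. By the minimax theorem, a single convex combination $p$ of solutions satisfies $L_H(C)\ge C\cdot p$ throughout the box. This gives (2).

For an affine image of a face, pull $C$ back along the affine map, and add a large fixed multiple of the slack in an inequality defining the face.

2) One graph serves at least $2^{-q/\varepsilon}|\mathcal R|$ members of $\mathcal R$. Repeat the proof for this subfamily, with $r/4$ replaced by $r/2^{2+1/\varepsilon}$.

3) In the network for P2, split depot $i$ into a city $i^+$ with its outgoing edges and a city $i^-$ with its incoming edges.

For the first problem, add the edges $(i^-,(i+1)^+)$ cyclically, and prescribe the order $1^+,1^-,\dots,m^+,m^-$.

For the second problem, add a common depot with an edge to every $i^+$ and from every $i^-$. Let the capacity be $m$, the demand of $i^+$ be $i$, the demand of $i^-$ be $m-i$, and all other demands be zero. A route from $i^+$ to $j^-$ is feasible only if $i\le j$. The routes match the cities $i^+$ bijectively to the cities $j^-$, so $j=i$ on every route.

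In both cases, the feasible solutions inside the network correspond to the original routings. The family is therefore still rigid, and the all-ones vector is a base cost. ■

## III. Upper Bounds

This section shows how close Theorem 2.1 is to the best possible. The first construction below is the known replication of targets [5], [6], expressed through Lemma 2.3.

*Theorem 3.1:* For $m\le n/2$, each of P1, P2 and P3 has an oblivious transformation with $O(nm)$ nodes. Each of P1 and P2 also has one with $O(n^{3/2})$ nodes. All of them can be constructed in polynomial time.

*Proof:* In both constructions, we apply Lemma 2.3 to a network with one depot. The routings of $G'$ are then its Hamiltonian cycles. Each cost specified below is placed on the representing edge of $G'$, and all other costs are zero. Every Hamiltonian cycle will encode a solution of the same cost, and every solution will be encoded. Thus (1) and (2) hold with $\beta=0$.

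*First construction.* For each salesman $i$, take mandatory targets $i^+$ and $i^-$. For each original target $v$, take two optional targets joined by an edge $(v_i^{in},v_i^{out})$, and put this edge in $Z$. Add the edges $(i^+,v_i^{in})$, $(v_i^{out},w_i^{in})$ for $w\ne v$, and $(v_i^{out},i^-)$, with the corresponding costs of salesman $i$. Add $(i^+,i^-)$ if he may stay idle. Connect these $m$ layers in series, beginning and ending at the depot. A formula of size $O(nm)$ requires that, for each $v$, exactly one of the edges $(v_i^{in},v_i^{out})$ is used.

*Second construction.* Let $h$ be the least power of two with $h^2\ge n+m$, and name each original vertex by two digits in base $h$. Form a cycle through the depot consisting of one section for each vertex $v$, with mandatory end nodes. The section of $v$ has optional targets $a_{v,\alpha}$ and $b_{v,\gamma}$, for $0\le\alpha,\gamma<h$. Its first node is joined to every $a_{v,\alpha}$, and every $b_{v,\gamma}$ is joined to its last node. These edges belong to $Z$. If $(\alpha,\gamma)$ names a vertex $w$, add the edge $(a_{v,\alpha},b_{v,\gamma})$ with cost $C(v,w)$, taken to be zero when $w=v$.

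A routing thus selects a successor $f(v)$ for every $v$. Its binary name is computed from the variables of $Z$ by $O(h)$ gates. Introduce further variables for an integer label $l(v)$ and an integer position $p(v)$, with $O(\log n)$ bits each. Require that

- $f$ is a permutation;
- $l(f(v))=l(v)$ for all $v$, and depot $i$ has label $i$;
- $p(f(v))>p(v)$ whenever $f(v)$ is a target.

Such labels and positions exist exactly when every cycle of $f$ contains exactly one depot. A depot fixed by $f$ represents an idle salesman, and for P2 we forbid this.

To check the conditions, sort the records $(f(v),l(v),p(v))$ by their first entry with a sorting network [21]. Then compare the $j^{th}$ record with the name, label and position of vertex $j$. This takes $O(n\log^3n)$ gates. Lemma 2.3 now gives $O(nh+n\log^3n)=O(n^{3/2})$ nodes. ■

## IV. Conclusions

Among oblivious or affine transformations, the linear size obtained in [1] depends on all three of its assumptions. Without the triangle inequality, or without idle salesmen, the worst case size is $n^{3/2}$ up to a logarithmic factor. With heterogeneous salesmen, it is $nm$ up to logarithmic factors for every $m\le n/2$.

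Two questions are left open. For P1 and P2 with few depots, a gap remains between $n\sqrt m$ and $n\min\{m,\sqrt n\}$. Also, the lower bounds do not cover transformations that are neither oblivious nor affine, such as those that inspect the costs and discard solutions that cannot be optimal.

## References

[1] P. Oberlin, S. Rathinam and S. Darbha, A transformation for a Multiple Depot, Multiple Traveling Salesman Problem, American Control Conference, 2009.

[2] M. Bellmore and S. Hong, Transformation of multisalesman problem to the standard traveling salesman problem, Journal of the ACM 21(3) (1974) 500-504.

[3] M. R. Rao, A note on the multiple traveling salesmen problem, Operations Research 28(3) (1980) 628-632.

[4] Y. GuoXing, Transformation of multidepot multisalesmen problem to the standard travelling salesman problem, European Journal of Operational Research 81 (1995) 557-560.

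[5] P. Oberlin, S. Rathinam and S. Darbha, A transformation for a Heterogeneous, Multiple Depot, Multiple Traveling Salesman Problem, American Control Conference, 2009.

[6] C. E. Noon and J. C. Bean, An efficient transformation of the generalized traveling salesman problem, INFOR 31 (1993) 39-44.

[7] L. J. Billera and A. Sarangarajan, All 0-1 polytopes are traveling salesman polytopes, Combinatorica 16 (1996) 175-188.

[8] G. Braun, S. Pokutta and D. Zink, Inapproximability of combinatorial problems via small LPs and SDPs, ACM Symposium on Theory of Computing, 2015.

[9] R. Raz and B. Spieker, On the "log rank"-conjecture in communication complexity, Combinatorica 15 (1995) 567-588.

[10] H. L. Bodlaender, M. Cygan, S. Kratsch and J. Nederlof, Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth, Information and Computation 243 (2015) 86-111.

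[11] M. Dietzfelbinger, J. Hromkovič and G. Schnitger, A comparison of two lower-bound methods for communication complexity, Theoretical Computer Science 168 (1996) 39-51.

[12] D. J. Kleitman and K. J. Winston, On the number of graphs without 4-cycles, Discrete Mathematics 41 (1982) 167-172.

[13] T. Koana, S. Kumabe and J. Nederlof, Subexponential-time algorithms for $k$-Set Cover and Hamiltonicity via containers, arXiv:2612.05927, 2026.

[14] Ajaykrishnan E S et al., After ETH: Directed Hamiltonicity in subexponential time, arXiv:2612.06420, 2026.

[15] A subexponential-time algorithm for the Traveling Salesperson Problem, arXiv:2612.27184, 2026.

[16] C. H. Papadimitriou, The adjacency relation on the traveling salesman polytope is NP-complete, Mathematical Programming 14 (1978) 312-324.

[17] D. Boneh and J. Shaw, Collusion-secure fingerprinting for digital data, IEEE Transactions on Information Theory 44 (1998) 1897-1905.

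[18] D. A. Spielman, Linear-time encodable and decodable error-correcting codes, IEEE Transactions on Information Theory 42 (1996) 1723-1731.

[19] M. S. Pinsker, On the complexity of a concentrator, 7th International Teletraffic Congress, 1973.

[20] V. E. Beneš, Mathematical Theory of Connecting Networks and Telephone Traffic, Academic Press, 1965.

[21] K. E. Batcher, Sorting networks and their applications, AFIPS Spring Joint Computer Conference, 1968, 307-314.
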